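\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\sW}{\mathscr W}
\newcommand{\fY}{\mathfrak Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\vg}{\mathtt g}
\newcommand{\vk}{\mathtt k}
\newcommand{\sA}{\mathsf A}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
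\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\negl}{negl}

\title[The cost of optimal degree]{The cost of optimal degree in noncommutative Fej\'er--Riesz factorization, and soundness of compiled nonlocal games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Klep, Levenson and McCullough showed that a strictly positive matrix-valued trigonometric polynomial on $\sW\times\fY$, with $\sW$ a free semigroup or $\ZZ_2^{*\vg}$ and $\fY$ a finitely generated group, has a Fej\'er--Riesz factor of optimal degree in $\sW$. We estimate what this optimality costs in the $\fY$ variables. For fixed $\sW$-degree, any factorization $A=C^*C$ of bidegree $(n,m)$ of a normalized $A$ can be turned explicitly into a factorization of $A+\eps$ with optimal $\sW$-degree and with $\fY$-degree $2^{O(n)}m\,\eps^{-1/2}\log(2/\eps)$. The bound holds for every $\fY$ and for operator coefficients. Its dependence on $m$ and $\eps$ is optimal up to the logarithm. The exponential is necessary too, even at constant $\eps$, for matrix-valued Bell inequalities with three binary measurements per party.

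The construction rests on a minimax argument on a tree, and the operators it produces can be measured by efficient quantum circuits. We deduce that, if the encryption is secure against polynomial-size quantum circuits, an efficient prover in a compiled two-player nonlocal game exceeds the standard NPA bound of level $O(\log\lambda)$ by at most a negligible function of the security parameter $\lambda$. In particular, every bound on a fixed game that has a sum-of-squares proof survives compilation with negligible error.
\end{abstract}

\maketitle

\section{Introduction}

The Fej\'er--Riesz theorem writes a nonnegative trigonometric polynomial in one variable as a single hermitian square, and the factor has the smallest degree one could hope for. This control of the degree persists for freely noncommuting unitaries \cite{Mc01,Oz13}. For a direct product of groups, a strictly positive polynomial is still a sum of squares \cite{HM04}, but the degree is no longer under control. Klep, Levenson and McCullough \cite{KLM} found that half of the control can be kept. On $\sW\times\fY$, with $\sW$ a free semigroup or a free product of copies of $\ZZ_2$, the factor can be chosen with optimal degree in $\sW$ and some finite degree $M'$ in $\fY$. Their proof is by compactness, and they point out that it gives no concrete estimate for $M'$. The later extension in \cite[Theorem 1.4]{JKLM} is also qualitative in this respect.

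The same factorizations are needed in quantum cryptography. Kalai, Lombardi, Vaikuntanathan and Yang \cite{KLVY} compile a nonlocal game into a protocol with a single, computationally bounded prover. Natarajan and Zhang \cite{NZ} proved that the quantum bound for the CHSH game survives compilation. They used a sum of squares in which each square involves only one question of the first player. Such certificates are called \emph{nice} or \emph{one-sided}, and they are the analog for games of factorizations with optimal $\sW$-degree. The certificates produced by the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy \cite{NPA,DLTW} are in general not of this kind.

Both lines of work thus lead to one question: given an arbitrary sum-of-squares certificate, how does one make it one-sided, and at what cost? We give an explicit conversion, show that its exponential cost cannot be avoided, and apply it to compiled games.

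\subsection{Notation}
Let $\fY$ be a group with a finite symmetric generating set and word length $|\cdot|$. Let $\sW$ be the free semigroup $\langle x\rangle_\vg$ or the group $\ZZ_2^{*\vg}$, with generators $x_1,\dots,x_\vg$. Let $W$ be the group generated by $\sW$, that is, $\FF_\vg$ or $\ZZ_2^{*\vg}$. The identity of a group is denoted by $1$.

A \emph{polynomial} on $W\times\fY$ is a finite sum
\[
 A=\sum_{u\in W,\ y\in\fY}A_{u,y}\,uy=\sum_{u\in W}A_u\,u,
\]
whose coefficients $A_{u,y}$ are bounded operators between two fixed Hilbert spaces. Thus each $A_u$ is a polynomial on $\fY$. The \emph{$W$-support} of $A$ is $\{u:A_u\ne0\}$. The \emph{$W$-degree}, the \emph{$\fY$-degree} and the \emph{total degree} are the largest values of $|u|$, $|y|$ and $|u|+|y|$ with $A_{u,y}\neq0$. We put $A^*=\sum A_{u,y}^*u^{-1}y^{-1}$, and we normalize by means of
\[
 \nu(A)=\sum_{y\in\fY}\|A_{1,y}\|.
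\]
A sum of hermitian squares is a single square $C^*C$, with $C$ a column.

For $w\in\sW$, let $\sW_{\le w}$ be the set of words that do not exceed $w$ in the shortlex order. As in \cite{KLM}, a polynomial is \emph{analytic of bidegree at most $(w,M')$} if its $W$-support lies in $\sW_{\le w}$ and its $\fY$-degree is at most $M'$.

\subsection{Main results}

\begin{theorem}[Effective Fej\'er--Riesz factorization]\label{t:main}
Let $A$ be a polynomial on $W\times\fY$ with $\nu(A)\le1$ and with $W$-support in $\{u^{-1}v:u,v\in\sW_{\le w}\}$. Suppose $A=C^*C$, where $C$ has $\fY$-degree at most $m$, $m\ge1$, and $W$-support in a finite set $S\ni1$. Put $N=|S|\,|\sW_{\le w}|$. Then for each $0<\eps\le1$ there is an analytic polynomial $B$ of bidegree at most $(w,M')$ such that
\begin{equation}\label{e:main}
 A+\eps=B^*B,\qquad M'\le c\,N^3\,m\,\eps^{-1/2}\log(2/\eps).
\end{equation}
Here $c$ is an absolute constant. If $C$ has matrix coefficients, then so does $B$.
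\end{theorem}

Theorem~\ref{t:main} is a special case of Theorem~\ref{t:tree}, which concerns groups acting on trees.

\begin{remark}
If $C$ has $W$-degree at most $n$, one may take $|S|\le(2\vg+1)^n$. The bound \eqref{e:main} depends neither on $\fY$ nor on the size of the coefficients.

If a matrix-valued $A$ is strictly positive in every unitary representation, then $A-\eps$ is a sum of squares for some $\eps>0$, by \cite[Proposition 2.1]{KLM} and \cite{HM04}. So Theorem~\ref{t:main} gives a new proof of \cite[Theorem 1.1]{KLM}, in which the reduction of the degree is purely algebraic. Some input such as $C$ is unavoidable in a general estimate, because the commuting operator value of a nonlocal game cannot be approximated by any algorithm \cite{Lin}.
\end{remark}

The factor $m\,\eps^{-1/2}$ in \eqref{e:main} cannot be improved in this generality, and $\eps$ cannot be taken to be zero; see Example~\ref{ex:eps}. Our second result shows that the exponential dependence on $n$ is real. Write $x_1,x_2,x_3$ and $y_1,y_2,y_3$ for the generators of $W=\ZZ_2^{*3}$ and $\fY=\ZZ_2^{*3}$.

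\begin{theorem}[The cost is exponential]\label{t:lower}
For every sufficiently large $n$ there are $K\in\mathbb N$ and hermitian contractions $R_{st}\in M_K(\CC)$ such that the Bell polynomial
\[
 R=\frac19\sum_{s,t=1}^3R_{st}\,x_sy_t
\]
has the following properties.
\begin{enumerate}[\rm(i)]
\item $0.994-R=C^*C$ for some $C$ of total degree at most $2n$.
\item If $0.999-R=B^*B$ and $B$ has $W$-degree at most $n/400$, then $B$ has $\fY$-degree at least $2^{n/200}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus, in this fixed Bell scenario and for fixed small $\eps$, the worst-case cost of making a matrix-valued certificate of degree $n$ one-sided is $2^{\Theta(n)}$. The size $K$ in our construction is doubly exponential in $n$, and we make no claim for scalar coefficients.

At the first NPA level, conversion is possible without loss \cite{CFNZ}. Wang \cite{Wang} found a family of scalar Bell inequalities on which the second NPA level is exact while no fixed one-sided level is exact throughout. Theorem~\ref{t:lower} gives a separation at a constant gap.

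It also shows that $M'$ in \cite[Theorem 1.1]{KLM} cannot be bounded independently of $K$. That qualitative fact is implied by the failure of the local lifting property for $C^*(\FF_2\times\FF_2)$, proved by Roydor \cite{Roydor} and Ioana \cite{Ioana}. The new point is that the examples have short two-sided certificates.
\end{remark}

We turn to games. A two-player game $G$ with $\vg\ge2$ questions and $\vk\ge2$ answers per player consists of a distribution $\mu(i,j)$ on pairs of questions and a predicate $V(a,b|i,j)\in\{0,1\}$. Its Bell polynomial is
\[
 \Phi=\sum_{i,j,a,b}\mu(i,j)V(a,b|i,j)\,P_{a|i}Q_{b|j}\in\CC[\ZZ_\vk^{*\vg}\times\ZZ_\vk^{*\vg}],
\]
where $P_{a|i}$ and $Q_{b|j}$ are the minimal projections in the group algebras of the free factors. Every nontrivial element of a free factor is given length one. The \emph{NPA bound of level $n$} is
\[
 \omega_n(G)=\inf\{\beta:\ \beta-\Phi=C^*C,\ C\text{ of total degree at most }n\}.
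\]
These numbers decrease to the commuting operator value $\omega_{qc}(G)$ \cite{NPA,DLTW}.

In the \emph{compiled game} \cite{KLVY} with security parameter $\lambda$, the verifier samples $(i,j)$ and a key, sends an encryption of $i$, and receives a ciphertext that it decrypts to an answer $a$. It then sends $j$ in the clear, receives $b$, and accepts if $V(a,b|i,j)=1$.

A prover is \emph{efficient} if it is given by quantum circuits of size $\lambda^{O(1)}$. We call the encryption \emph{secure} if no such family of circuits, uniform or not, distinguishes the encryptions of two questions (which may depend on $\lambda$) with non-negligible advantage. A function is \emph{negligible} if it is $O(\lambda^{-p})$ for every $p$.

\begin{theorem}[Soundness of compiled games]\label{t:games}
Let the game $G$ and the level $n\ge1$ depend on $\lambda$ in such a way that $(\vg\vk)^n\le\lambda^{O(1)}$. If the encryption is secure, then for each efficient prover there is a negligible function $\negl$ such that the prover wins the compiled game with probability at most
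\[
 \omega_n(G)+\negl(\lambda).
\]
For a fixed game this applies with $n=\lceil\kappa\log\lambda\rceil$, for every constant $\kappa>0$.
\end{theorem}

\begin{corollary}\label{c:games}
Let $G$ be a fixed game for which $\omega_n(G)-\omega_{qc}(G)$ tends to zero exponentially fast, as it does if some NPA level is exact. If the encryption is secure, then every efficient prover wins the compiled game with probability at most $\omega_{qc}(G)+\negl(\lambda)$.
\end{corollary}

\begin{remark}
Negligible error was obtained for CHSH in \cite{NZ}, for XOR games in \cite{XOR}, and for certificates of the first NPA level in \cite{CFNZ}. For general games, \cite{KMPSW} gives the bound $\omega_{qc}(G)+o(1)$ without a rate. The papers \cite{KPR,CFNZ} give negligible error with respect to each fixed level of a \emph{one-sided} hierarchy, hence with respect to $\omega_{qc}(G)$ when that hierarchy terminates.

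Theorem~\ref{t:games} removes the restriction on the form of the certificate and lets the level grow with $\lambda$. For instance, Corollary~\ref{c:games} covers all games with $\vg=\vk=2$, since every positive element of $\CC[\ZZ_2^{*2}\times\ZZ_2^{*2}]$ is a sum of squares \cite{DKMV}. We do not obtain the bound $\omega_{qc}(G)+\negl(\lambda)$ for games whose NPA hierarchy converges slowly.
\end{remark}

\subsection{Further results and guide to the paper}
Section~\ref{s:norms} sets up a calculus of norm bounds that come with sum-of-squares certificates, and uses it to invert certain polynomials approximately.

Section~\ref{s:tree} contains the central idea. A factorization $A=C^*C$ determines a hermitian form, the \emph{flux}, at each edge of a tree. The flux is convex in the variables on one side of the edge and concave in those on the other. Its saddle value involves only the few variables at the edge itself, and it still satisfies the inequalities needed for a factorization (Proposition~\ref{p:split}). So the degree is reduced in one step, by one Schur complement for each orbit of edges.

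The flux is modeled on the storage functions of systems theory \cite{Willems}. The splitting is an equivariant relative of the decomposition of positive matrices with chordal sparsity pattern \cite{AHMR}.

Theorems~\ref{t:main} and \ref{t:games} are proved in Section~\ref{s:proofs}. Section~\ref{s:examples} contains the proof of Theorem~\ref{t:lower} and Example~\ref{ex:eps}.

\section{Norm bounds with certificates}\label{s:norms}

In this section polynomials are taken on any group with a word length. A finite matrix of polynomials is again a polynomial. We write $\re X=\frac12(X+X^*)$, and we write $X\preceq_dY$ if $Y-X=Z^*Z$ for some $Z$ of degree at most $d$. The notation
\[
 \|X\|_d\le\kappa
\]
abbreviates the statement that $\deg X\le d$ and $X^*X\preceq_d\kappa^2$. If $X$ is an operator and $y$ a group element, then $\|Xy\|_{|y|}\le\|X\|$.

\begin{lemma}\label{l:calc}
Suppose $\|X\|_d\le\kappa$ and $\|X'\|_{d'}\le\kappa'$ with $\kappa,\kappa'>0$, and let $d''=\max(d,d')$. Whenever the operations make sense,
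\begin{gather*}
 \|XX'\|_{d+d'}\le\kappa\kappa',\qquad \|X\oplus X'\|_{d''}\le\max(\kappa,\kappa'),\\
 \|X+X'\|_{d''}\le\kappa+\kappa',\qquad \|X^*\|_{2d}\le\kappa .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from
\[
 \kappa^2\kappa'^2-X'^*X^*XX'=X'^*(\kappa^2-X^*X)X'+\kappa^2(\kappa'^2-X'^*X'),
\]
and the second is clear. For the third, write $X+X'=v^*(X/\kappa\oplus X'/\kappa')v$, where $v$ is the column with entries $\sqrt\kappa$ and $\sqrt{\kappa'}$. For the last, scale so that $\kappa=1$ and use $1-XX^*=(1-XX^*)^2+X(1-X^*X)X^*$.
\end{proof}

The iteration in the next lemma is the extragradient method of Korpelevich \cite{Kor}. Its usual convergence proof \cite{Tseng} is a sum-of-squares identity.

\begin{lemma}\label{l:inverse}
Let $N\ge1$, $0<\eta\le1$ and $H=G^*\Theta G+\eta^2D$. Here $\Theta$ and $D$ are constant operators with
\[
 \re\Theta\succeq N^{-1},\qquad\|\Theta\|\le2,\qquad N^{-1}\preceq D\preceq N,
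\]
and $G$ is a polynomial with $\|G\|_d\le N$ and $\|G^*\|_d\le N$. For each $k\ge1$ there is a polynomial $H_k^-$ of degree at most $2kd$, given by a universal formula in $G,\Theta,D,\eta,N$, such that
\[
 \|1-HH_k^-\|_{(2k+1)d}\le\frac{3N}{\eta}\exp\Big(-\frac{k\eta}{32N^2}\Big).
\]
\end{lemma}

\begin{proof}
We have $\|\Theta^{-1}\|\le N$ and $\re\Theta^{-1}=(\Theta^{-1})^*(\re\Theta)\Theta^{-1}\succeq(4N)^{-1}$. Put
\[
 V=\frac1{4N}\begin{pmatrix}\eta D&G^*\\-G&\eta\Theta^{-1}\end{pmatrix},\qquad
 Z=1-V,\qquad U=1-VZ,\qquad\gamma=\frac{\eta}{16N^2}.
\]
Then $\|V\|_d\le\frac12$, and $\re V$ is a constant operator with $\re V\succeq\gamma$. Since $1=Z+V$ and $U=Z+V^2$, expanding $(Z+V)^*(Z+V)-U^*U$ gives
\[
 1-U^*U=Z^*(V+V^*)Z+V^*(1-V^*V)V .
\]
As $2\gamma\le\frac34$, it follows that
\[
 1-U^*U\succeq_{2d}2\gamma(Z^*Z+V^*V)=\gamma+\gamma(Z-V)^*(Z-V)\succeq_{2d}\gamma .
\]
Hence $\|U^k\|_{2kd}\le e^{-k\gamma/2}$.

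Let $\iota=\binom10$ and $E=\begin{pmatrix}\eta&-G^*\Theta\end{pmatrix}$. Then $4N\,EV=H\iota^*$, $E\iota=\eta$ and $\|E\|_d\le3N$. Define
\[
 H_k^-=\frac1{4N\eta}\,\iota^*Z\sum_{j=0}^{k-1}U^j\iota .
\]
Since $VZ=1-U$, we get $HH_k^-=\eta^{-1}E(1-U^k)\iota=1-\eta^{-1}EU^k\iota$. Lemma~\ref{l:calc} now gives the bound.
\end{proof}

\section{Splitting a certificate along a tree}\label{s:tree}

In this section $W$ is any group acting on a locally finite tree $T$ with finitely many orbits of vertices and finite vertex stabilizers $W_t$. Edge inversions are allowed. Fix the vertex set $\Lambda$ of a nonempty finite subtree, and for each vertex $t$ put
\[
 \Sigma_t=\{p\in W:\ t\in p\Lambda\}.
\]
This is a finite set. A polynomial $A$ on $W\times\fY$ is \emph{$\Lambda$-local} if $A_v=0$ whenever $\Lambda\cap v\Lambda=\varnothing$.

Throughout the section, $A=C^*C$ is $\Lambda$-local with $\nu(A)\le1$. The polynomial $C$ has $\fY$-degree at most $m$, $m\ge1$, and $W$-support in a finite set $S\ni1$. Fix $0<\eta\le1$ and put
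\[
 N=|S|\,|\Lambda|,\qquad \Gamma=S\Lambda,\qquad A'=A+\eta^2|S| .
\]
Note that $|\Gamma|\le N$. Degrees below are $\fY$-degrees.

We first observe that
\begin{equation}\label{e:Cu}
 \|C_u\|_m\le1\qquad(u\in S).
\end{equation}
Indeed, $A_1=\sum_uC_u^*C_u$ is hermitian of degree at most $2m$. If $y=a^{-1}b$ with $|a|,|b|\le m$ and $X$ is a contraction, then
\[
 2-2\re(Xy)=(a-Xb)^*(a-Xb)+1-X^*X .
\]
Hence $A_1\preceq_m\nu(A)\le1$, which gives \eqref{e:Cu}.

We use matrices indexed by $W\times W$ whose entries are polynomials on $\fY$. The group $W$ acts on them by left translation of both indices. For $X\subseteq W$, let $\one_X$ be the diagonal projection onto $X$. For $g\in W$, let $c_g$ be the row $(C_{g^{-1}p})_{p\in W}$, which is supported on $gS$. To each vertex $t$ attach two finitely supported hermitian matrices:
\[
 \sQ_t=\frac1{|\Gamma|}\sum_{g:\,t\in g\Gamma}\big(c_g^*c_g+\eta^2\one_{gS}\big),\qquad
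 \sA_t=\Big(\frac{A'_{p^{-1}q}}{|p\Lambda\cap q\Lambda|}\Big)_{p,q\in\Sigma_t}.
\]
Both depend equivariantly on $t$, and
\begin{equation}\label{e:total}
 \sum_t\sQ_t=\big(A'_{p^{-1}q}\big)_{p,q\in W}=\sum_t\sA_t ,
\end{equation}
with finite sums in each entry. The first equality expresses $A=C^*C$, and the second expresses locality. The matrices $\sQ_t$ are squares but have large support. The matrices $\sA_t$ have the support we want but need not be positive.

Let $e=(t,t')$ be an oriented edge and $\bar e$ its reverse. Deleting $e$ leaves two components, $T_e^-\ni t$ and $T_e^+\ni t'$. The \emph{flux} through $e$ is
\[
 F_e=\sum_{v\in T_e^+}(\sQ_v-\sA_v).
\]
Let $\out(t)$ be the set of oriented edges that start at $t$. By \eqref{e:total},
\begin{equation}\label{e:balance}
 F_{\bar e}=-F_e,\qquad \sA_t=\sQ_t+\sum_{e\in\out(t)}F_e .
\end{equation}

To describe $F_e$, put
\[
 \theta_g=\frac{|g\Gamma\cap T_e^+|}{|\Gamma|},\qquad \cG_e=\{g\in W:0<\theta_g<1\},\qquad \Omega_e=\cG_eS .
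\]
If $g\in\cG_e$, then $g^{-1}e$ lies in the convex hull of $\Gamma$. Hence $\cG_e$ and $\Omega_e$ are finite. The set $\Omega_e$ is the disjoint union of
\[
 O_e=\Sigma_t\cap\Sigma_{t'},\qquad L_e=\{p\in\Omega_e:p\Lambda\subseteq T_e^-\},\qquad R_e=\{p\in\Omega_e:p\Lambda\subseteq T_e^+\}.
\]
Here we used that $p\Lambda$ is connected and that $O_e\subseteq\cG_e\subseteq\Omega_e$. Write $F_e^{00},F_e^{01},F_e^{10},F_e^{11}$ for the blocks of $F_e$, where $0$ stands for $O_e$ and $1$ for $L_e\cup R_e$. Put $J_e=\one_{L_e}-\one_{R_e}$.

\begin{lemma}\label{l:flux}
The flux has the following properties.
\begin{enumerate}[\rm(i)]
\item $F_e$ is supported on $\Omega_e\times\Omega_e$.
\item The $L_e\times L_e$ block satisfies $F_e^{LL}\succeq_m\eta^2/N$.
\item $J_eF_e^{11}=G^*\Theta G+\eta^2D$, where $G,\Theta,D$ satisfy the hypotheses of Lemma~\ref{l:inverse} with $d=2m$ and depend equivariantly on $e$.
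\item $\|F_e^{10}\|_{3m}\le N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $p\Lambda\subseteq T_e^-$. Then row $p$ of $\sA_v$ vanishes for $v\in T_e^+$. Also $\theta_g<1$ whenever $p\in gS$, because then $p\Lambda\subseteq g\Gamma$. So row $p$ of $F_e$ is row $p$ of
\begin{equation}\label{e:left}
 \sum_{g\in\cG_e}\theta_g\big(c_g^*c_g+\eta^2\one_{gS}\big).
\end{equation}
If instead $p\Lambda\subseteq T_e^+$, the same argument for $\bar e$ shows that row $p$ of $F_e$ is row $p$ of
\begin{equation}\label{e:right}
 -\sum_{g\in\cG_e}(1-\theta_g)\big(c_g^*c_g+\eta^2\one_{gS}\big).
\end{equation}
Both matrices are supported on $\Omega_e\times\Omega_e$, and $F_e$ is hermitian. This proves (i). For $g\in\cG_e$ we have $\theta_g,1-\theta_g\ge1/N$, so \eqref{e:left} gives (ii).

Let $c_g^L,c_g^R,c_g^O$ be the restrictions of $c_g$ to $L_e,R_e,O_e$. Let $G$ be the column of the matrices $c_g^L\oplus c_g^R$, $g\in\cG_e$, and let
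\[
 \Theta=\bigoplus_{g\in\cG_e}\begin{pmatrix}\theta_g&\theta_g\\-\theta_g&1-\theta_g\end{pmatrix}.
\]
Compute the $L_e\times L_e$ and $L_e\times R_e$ blocks of $F_e$ from \eqref{e:left}, the $R_e\times L_e$ block by taking adjoints, and the $R_e\times R_e$ block from \eqref{e:right}. The result is $J_eF_e^{11}=G^*\Theta G+\eta^2D$, where $D$ is diagonal with entries in $[1/N,|S|]$. Clearly $\re\Theta\succeq1/N$ and $\|\Theta\|\le2$.

The matrix $G$ is a sum, over $u\in S$, of matrices with at most one nonzero entry in each row and each column, that entry being $C_u$. By \eqref{e:Cu} and Lemma~\ref{l:calc}, $\|G\|_m\le N$ and $\|G^*\|_{2m}\le N$. This proves (iii).

In the same way, the column $c^O$ of the rows $c_g^O$ satisfies $\|c^O\|_m\le N$. By \eqref{e:left} and \eqref{e:right}, $J_eF_e^{10}=G^*\Theta'c^O$ with the contraction $\Theta'=\bigoplus_g\binom{\theta_g}{1-\theta_g}$. This proves (iv).
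\end{proof}

The next proposition says that the fluxes may be replaced by approximate saddle values. The reason is that different edges at a vertex have disjoint sets $R_e$, so that their maximizing variables can be chosen independently.

\begin{proposition}\label{p:split}
Fix a vertex $t$. For each $e\in\out(t)$, let $Y_e$ be an $(L_e\cup R_e)\times O_e$ matrix of degree at most $d$ with $\|F_e^{10}+F_e^{11}Y_e\|_d\le r$. Define the $O_e\times O_e$ matrix
\[
 \widetilde F_e=\begin{pmatrix}1\\Y_e\end{pmatrix}^*F_e\begin{pmatrix}1\\Y_e\end{pmatrix}.
\]
Then, as $\Sigma_t\times\Sigma_t$ matrices,
\begin{equation}\label{e:split}
 \sum_{e\in\out(t)}\widetilde F_e\ \preceq_{d+m}\ \sA_t+\frac{Nr^2}{\eta^2}\sum_{e\in\out(t)}\one_{O_e}.
\end{equation}
\end{proposition}

\begin{proof}
Extend $\binom1{Y_e}$ by zeros to a $W\times\Sigma_t$ matrix $\widehat Y_e$. The sets $\Sigma_t$ and $R_e$, $e\in\out(t)$, are pairwise disjoint. So there is a $W\times\Sigma_t$ matrix $Z$ that is the identity in the rows $\Sigma_t$, agrees with $\widehat Y_e$ in the rows $R_e$ for every $e\in\out(t)$, and vanishes in all other rows. Since $\sA_t$ is supported on $\Sigma_t\times\Sigma_t$, equation \eqref{e:balance} gives
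\begin{equation}\label{e:Z}
 \sA_t=Z^*\sQ_tZ+\sum_{e\in\out(t)}Z^*F_eZ\ \succeq_{d+m}\sum_{e\in\out(t)}Z^*F_eZ .
\end{equation}

Fix $e\in\out(t)$. The matrices $Z$ and $\widehat Y_e$ agree in the rows $O_e\cup R_e$. Let $\Delta$ consist of the rows $L_e$ of $Z-\widehat Y_e$, and let $\varrho$ consist of the rows $L_e$ of $F_e\widehat Y_e$. By hypothesis, $\varrho^*\varrho\preceq_dr^2\one_{O_e}$. With $\tau=\eta^2/N$, Lemma~\ref{l:flux}(i) gives
\begin{align*}
 Z^*F_eZ&=\widetilde F_e+2\re(\Delta^*\varrho)+\Delta^*F_e^{LL}\Delta\\
 &=\widetilde F_e+\Delta^*(F_e^{LL}-\tau)\Delta+\tau^{-1}(\tau\Delta+\varrho)^*(\tau\Delta+\varrho)-\tau^{-1}\varrho^*\varrho .
\end{align*}
By Lemma~\ref{l:flux}(ii), $Z^*F_eZ\succeq_{d+m}\widetilde F_e-\tau^{-1}r^2\one_{O_e}$. Substitute this in \eqref{e:Z}.
\end{proof}

In a representation the saddle point can be taken exactly.

\begin{corollary}\label{c:schur}
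Let $\pi$ be a unitary representation of $\fY$. Then $\pi(F_e^{11})$ is invertible, with $\|\pi(F_e^{11})^{-1}\|\le N/\eta^2$. The Schur complements
\begin{equation}\label{e:schur}
 X_e=\pi(F_e^{00})-\pi(F_e^{01})\,\pi(F_e^{11})^{-1}\,\pi(F_e^{10})
\end{equation}
depend equivariantly on $e$ and satisfy
\[
 X_{\bar e}=-X_e,\qquad\sum_{e\in\out(t)}X_e\preceq\pi(\sA_t).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{l:flux}(iii), $\re\pi(J_eF_e^{11})\succeq\eta^2/N$, which gives the first claim. Equivariance and the sign rule are inherited from $F_e$. For the inequality, apply $\pi$ and repeat the proof of Proposition~\ref{p:split} with the operator matrices $Y_e=-\pi(F_e^{11})^{-1}\pi(F_e^{10})$, for which $\varrho=0$.
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:main}}
We prove a more general statement. Let $\mathcal T$ be a set of representatives of the orbits of vertices.

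\begin{theorem}\label{t:tree}
Let $W,T,\Lambda$ and $A,C,S,m,N$ be as in Section~\ref{s:tree}. For each $0<\eps\le1$,
\[
 A+\eps=\sum_{t\in\mathcal T}B_t^*B_t,
\]
where $B_t$ has $W$-support in $\Sigma_t$ and $\fY$-degree at most $cN^3m\,\eps^{-1/2}\log(2/\eps)$, with $c$ an absolute constant.
\end{theorem}

\begin{proof}
Choose $\eta$ so that $\eta^2|S|=\eps/2$, and put
\[
 r=\frac{\eta^2}{2N},\qquad k=\Big\lceil\frac{32N^2}{\eta}\log\frac{6N^4}{\eta^3}\Big\rceil,\qquad d=(4k+5)m .
\]
Apply Lemma~\ref{l:inverse} to $H=J_eF_e^{11}$ and set $Y_e^0=-H_k^-J_eF_e^{10}$. Then $\deg Y_e^0\le d$ and
\[
 F_e^{10}+F_e^{11}Y_e^0=J_e(1-HH_k^-)J_eF_e^{10}.
\]
By Lemmas~\ref{l:inverse} and \ref{l:flux}(iv), $\|F_e^{10}+F_e^{11}Y_e^0\|_d\le r$.

Since $F_{\bar e}=-F_e$, the same bound holds with $Y_{\bar e}^0$ in place of $Y_e^0$. Hence it holds for $Y_e=\frac12(Y_e^0+Y_{\bar e}^0)$. The construction involves no choices, so the resulting matrices $\widetilde F_e$ are equivariant. They satisfy $\widetilde F_{\bar e}=-\widetilde F_e$, and \eqref{e:split} holds at every vertex.

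For a finitely supported matrix $X$, let $[X]=\sum_{p,q}X_{pq}\,p^{-1}q$, a polynomial on $W\times\fY$. Translating $X$ does not change $[X]$. If $X=Z^*Z$ and $Z$ has columns $Z_p$, $p\in\Sigma_t$, then $[X]=B^*B$ with $B=\sum_pZ_p\,p$. We apply $[\,\cdot\,]$ to \eqref{e:split}, divide by $|W_t|$, and sum over $t\in\mathcal T$.

On the left, the orbit of an oriented edge $e$ contributes $[\widetilde F_e]/|W_e|$, where $W_e$ is the stabilizer of $e$. Reversal permutes these orbits and changes the sign of each contribution. So the left side is zero.

For the right side, note that every finitely supported function $f$ on the vertices satisfies
\[
 \sum_{t\in\mathcal T}\frac1{|W_t|}\sum_{p\in W}f(p^{-1}t)=\sum_{t\in T}f(t).
\]
Take for $f$ first the indicator function of $\Lambda\cap v\Lambda$, for $v\in W$, and then the valence function of the subtree $\Lambda$. This gives
\[
 \sum_{t\in\mathcal T}\frac{[\sA_t]}{|W_t|}=A'=A+\frac\eps2,\qquad
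 \sum_{t\in\mathcal T}\frac1{|W_t|}\sum_{e\in\out(t)}|O_e|=2(|\Lambda|-1)\le2N .
\]

Therefore $A+\eps/2+\eps'$ is a sum of squares with the required supports and with $\fY$-degree at most $d+m$, for some
\[
 0\le\eps'\le2N^2r^2/\eta^2=\eta^2/2\le\eps/2 .
\]
The constant $\eps/2-\eps'$ is the hermitian square of a multiple of any group element, so it can be added to one of these squares. Finally $\eta^{-1}\le(2N/\eps)^{1/2}$, so
\[
 d+m=(4k+6)m=O\big(N^{5/2}m\,\eps^{-1/2}\log(2N/\eps)\big),
\]
which implies the stated bound.
\end{proof}

To deduce Theorem~\ref{t:main}, let $T$ be the Cayley tree of $W$, with edges $\{p,px_i\}$. The group acts freely and transitively on the vertices, so we take $\mathcal T=\{1\}$. The set $\sW_{\le w}$ is closed under deleting the first letter of a word. Hence $\Lambda=(\sW_{\le w})^{-1}$ spans a subtree.

For this choice $\Sigma_1=\sW_{\le w}$, and $\Lambda\cap v\Lambda\neq\varnothing$ precisely when $v\in(\sW_{\le w})^{-1}\sW_{\le w}$. So Theorem~\ref{t:tree} gives \eqref{e:main}. All auxiliary spaces in the proof are finite direct sums of the coefficient spaces of $C$, which gives the last assertion. \qed

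\subsection{Proof of Theorem~\ref{t:games}}
Here $W=\fY=\ZZ_\vk^{*\vg}$. The words \emph{polynomial size} and \emph{polynomially bounded} refer to $\lambda$. We allow arbitrary two-qubit gates. This is harmless, since they can be approximated with exponentially small error at polynomial cost.

\smallskip
\emph{The prover.} We use the standard description from \cite{NZ,KMPSW}. Let $\sigma_{a|i}$ be the subnormalized state of the prover's entire memory after the first round with question $i$, on the event that the decrypted answer is $a$. It is averaged over the key and the encryption. Ciphertexts that fail to decrypt are assigned a fixed answer, which can only help the prover.

After adding ancillas, the measurement for the second question $j$ is projective, and the unitary of order dividing $\vk$ with these spectral projections has a circuit of polynomial size. These unitaries define a representation $\pi$ of $\fY$. The winning probability is
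\[
 p_{\rm win}=\sum_{i,j,a,b}\mu(i,j)V(a,b|i,j)\tr\big(\sigma_{a|i}\,\pi(Q_{b|j})\big).
\]
The state $\sigma_i=\sum_a\sigma_{a|i}$ is prepared efficiently from an encryption of $i$. Hence circuits of polynomial size distinguish $\sigma_i$ from $\sigma_1$ only with negligible advantage.

\smallskip
\emph{The certificate.} We may assume $\omega_n(G)<1$. Choose $\beta\le\omega_n(G)+2^{-\lambda}$ such that $\beta-\Phi$ has a factor of total degree at most $n$. Put
\[
 A^{a,i}=\frac1{2+\vk^2}\sum_j\mu(i,j)\Big(\beta-\sum_bV(a,b|i,j)Q_{b|j}\Big),\qquad
 \bar A^i=\frac1\vk\sum_aA^{a,i}.
\]
Then $A=\sum_{a,i}P_{a|i}A^{a,i}=(\beta-\Phi)/(2+\vk^2)$ satisfies $\nu(A)\le1$ and $A_1=\sum_i\bar A^i$. Moreover
\begin{equation}\label{e:win}
 \frac{\beta-p_{\rm win}}{2+\vk^2}=\sum_{a,i}\tr\big(\sigma_{a|i}\,\pi(A^{a,i})\big).
\end{equation}

Let $G_1,\dots,G_\vg$ be the free factors of $W$. Let $T$ be the Bass--Serre tree whose vertices are the elements $p$ and the cosets $pG_i$, and whose edges are the pairs $\{p,pG_i\}$. Take $\Lambda=\{1,G_1,\dots,G_\vg\}$. Then $\Sigma_1=\{1\}$, $\Sigma_{G_i}=G_i$, and $A$ is $\Lambda$-local.

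Let $S$ be the ball of radius $n$ in $W$, and let $m=n$. Fix a positive integer $\ell$ and choose $\eta$ with $\eta^2|S|=\lambda^{-\ell}$. Then $|S|\le(\vg\vk)^n$, $N$ and $\eta^{-1}$ are polynomially bounded.

For the edge $e_i=(1,G_i)$ we have $O_{e_i}=\{1\}$. So the Schur complement \eqref{e:schur} is a single hermitian operator $X_i$ on the prover's space. Put $E=\pi(A_1')/(\vg+1)$. At the vertex $1$, Corollary~\ref{c:schur} says that $\sum_iX_i\preceq E$.

At the vertex $G_i$, it says that the $G_i\times G_i$ matrix with diagonal entries $E+X_i$ and off-diagonal entries $\pi(A_{p^{-1}q})$ is positive semidefinite. Compressing this matrix by the characters of $G_i$ gives
\[
 E+X_i+\pi(A^{a,i}-\bar A^i)\succeq0\qquad\text{for every }a .
\]
Thus the operators $Z_i=\pi(\bar A^i)-E-X_i$ satisfy
\[
 \pi(A^{a,i})\succeq Z_i,\qquad \sum_iZ_i\succeq\pi(A_1)-(\vg+1)E=-\lambda^{-\ell}.
\]
By \eqref{e:win},
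\begin{equation}\label{e:loss}
 \frac{\beta-p_{\rm win}}{2+\vk^2}\ \ge\ \sum_i\tr(\sigma_iZ_i)\ \ge\ -\lambda^{-\ell}-\sum_i\big|\tr\big((\sigma_i-\sigma_1)Z_i\big)\big| .
\end{equation}

\smallskip
\emph{Measuring $Z_i$.} A \emph{block encoding} of an operator $X$ with normalization $\kappa$ is a circuit $U$ with $X=\kappa\,\iota^*U\iota$, where $\iota$ appends ancillas in a fixed basis state. Call $X$ \emph{efficient} if the size of $U$ and $\kappa$ are polynomially bounded. We use two standard constructions \cite{GSLW}. A product of block encoded operators has a block encoding with the product of the normalizations. A linear combination $\sum_jc_jX^{(j)}$ has one with normalization $\sum_j|c_j|\kappa_j$. In both cases the size is polynomial in the total size of the given circuits.

The set $\Gamma=S\Lambda$ spans the subtree with edges $\{p,pG_j\}$, $p\in S$, and $W$ acts freely on edges. So $|\cG_{e_i}|\le|S|$ and $|\Omega_{e_i}|\le|S|^2$. Each entry of $F_{e_i}$ is a combination of at most $(\vg\vk)^{2n}$ elements of $\fY$ of length at most $2n$. Its coefficients are polynomially bounded, by \eqref{e:Cu}. Hence $E$, $\pi(\bar A^i)$ and the four blocks of $\pi(F_{e_i})$ are efficient.

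It remains to treat the inverse in \eqref{e:schur}. Write $\pi(F_{e_i}^{11})=\kappa H$ with $H=\iota^*U\iota$. The operator $H$ is a hermitian contraction, and $\|H^{-1}\|$ is polynomially bounded by Corollary~\ref{c:schur}. In the series
\[
 H^{-1}=\sum_{j\ge0}H(1-H^2)^j,
\]
the terms with $j\ge\lambda\|H^{-1}\|^2$ have a sum of norm at most $\|H^{-1}\|e^{-\lambda}$. Since $1-H^2=\iota^*U^*(1-\iota\iota^*)U\iota$, each of the remaining terms has a block encoding of polynomial size with normalization $1$.

Thus $Z_i$ is within negligible distance of an efficient operator $Z_i'$, with normalization $\kappa'$, say. The Hadamard test for its block encoding accepts a state $\sigma$ with probability $\frac12+\re\tr(\sigma Z_i')/(2\kappa')$. All these bounds are uniform in $i$. Applying security to the worst $i$ for each $\lambda$, we find that the last sum in \eqref{e:loss} is negligible.

Hence, for large $\lambda$,
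\[
 p_{\rm win}-\omega_n(G)\le2(2+\vk^2)\lambda^{-\ell}.
\]
As $\ell$ was arbitrary and $\vk$ is polynomially bounded, the positive part of $p_{\rm win}-\omega_n(G)$ is negligible. \qed

\subsection{Proof of Corollary~\ref{c:games}}
Suppose $\omega_n(G)-\omega_{qc}(G)=O(e^{-bn})$ with $b>0$. Theorem~\ref{t:games} with $n=\lceil\kappa\log\lambda\rceil$ gives $p_{\rm win}\le\omega_{qc}(G)+O(\lambda^{-b\kappa})$, and $\kappa$ is arbitrary. \qed

\begin{remark}
Algebraic relations for the second player transfer as well. Let $G$, $\beta$ and $f\in\CC[\fY]$ be fixed, and suppose that $\beta-\Phi-f^*f$ is a sum of squares. Absorb $-f^*f$ into the elements $A^{a,1}$ and adjust the normalization. The proof of Theorem~\ref{t:games} then gives
\[
 \tr\big(\sigma_1\pi(f^*f)\big)\le\beta-p_{\rm win}+\negl(\lambda).
\]
\end{remark}

\section{Examples}\label{s:examples}

We prove Theorem~\ref{t:lower} and then treat the dependence on $m$ and $\eps$. The coefficients of $R$ are built from two triples of symmetries (hermitian unitaries) that commute up to an exponentially small error $\delta$. A one-sided certificate cannot detect this error below degree about $1/\delta$. A two-sided certificate of degree $2n$ can, because it combines exponentially many commutators.

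The small phases used below go back to Voiculescu's almost commuting unitaries \cite{Voi}. Approximate representations with small defect in norm also underlie \cite{Ioana}. Their relation to the NPA hierarchy was studied in \cite{CV}.

\subsection{The Bell polynomial}
Let $J$ be a finite quotient of $\ZZ_2^{*3}$ in which no nontrivial word of length at most $2n$ becomes trivial, with $|J|\le e^{O(n)}$. Such a quotient is obtained as in \cite{Mar}. The reflection representation embeds $\ZZ_2^{*3}$ in $GL_3(\ZZ)$, words of length at most $2n$ have entries of size $e^{O(n)}$, and one reduces modulo a slightly larger integer.

Make $J$ a graph with edges $\{i,x_si\}$, and let $E$ contain one orientation of each edge. Let $H:E\times E\to\{\pm1\}$ be a matrix of signs, to be chosen in Lemma~\ref{l:random}. Extend it to all oriented edges by $H(\bar e,f)=H(e,\bar f)=-H(e,f)$. Put
\[
 q=\lceil2^{n/96}\rceil,\qquad\delta=2\pi/q,\qquad\zeta=e^{\mathrm i\delta}.
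\]
On $\ell^2(\ZZ_q^E)$, and for $e,f\in E$, let $X_e$ multiply the basis vector indexed by $z$ by $\zeta^{z_e}$, and let $Z_f$ send it to the basis vector indexed by $z+H(\cdot,f)$. Put $X_{\bar e}=X_e^*$ and $Z_{\bar f}=Z_f^*$. Then, for all oriented edges,
\begin{equation}\label{e:weyl}
 X_eZ_f=\zeta^{H(e,f)}Z_fX_e .
\end{equation}

On $\CC^K=\ell^2(J)\otimes\ell^2(J)\otimes\ell^2(\ZZ_q^E)$, with matrix units $E_{i',i}$, define
\[
 w_s=\sum_{i\in J}E_{x_si,i}\otimes1\otimes X_{(i,x_si)},\qquad
 w_t'=\sum_{j\in J}1\otimes E_{x_tj,j}\otimes Z_{(j,x_tj)} .
\]
These are symmetries, and $\|w_sw_t'-w_t'w_s\|\le\delta$ by \eqref{e:weyl}. Set
\[
 P=\frac13\sum_sw_sx_s,\qquad Q=\frac13\sum_tw_t'y_t,\qquad R=\frac12(PQ+QP).
\]
Thus $R_{st}=\frac12(w_sw_t'+w_t'w_s)$ is a hermitian contraction.

\subsection{Proof of Theorem~\ref{t:lower}(i)}
In this subsection degrees are total degrees. Let $g\mapsto\alpha_g$ and $g\mapsto\beta_g$ be the homomorphisms on $\ZZ_2^{*3}$ that send the $s$-th generator to $w_sx_s$ and to $w_s'y_s$, respectively.

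Then $P^n$ and $Q^n$ are the averages of $\alpha_g$ and $\beta_g$ over the position $g$ of a simple random walk after $n$ steps. The length $|g|$ dominates a sum of $n$ independent signs of mean $\frac13$. By Hoeffding's inequality, $|g|<n/6$ has probability at most $e^{-n/72}$. Let $\mu$ be the law of $g$ restricted to $|g|\ge n/6$. It has mass at most $1$ and is constant on spheres.

A \emph{path} is a pair $\gamma=(g,i)$ with $\mu(g)>0$ and $i\in J$. We identify it with the path from $i$ to $gi$ traced by the reduced word $g$, and we write $\mu(\gamma)=\mu(g)$. It repeats no edge. Its \emph{middle edge} $e_\gamma$ is its $\lceil|g|/2\rceil$-th edge.

Let $p_i$ and $p_j'$ be the coordinate projections in the first and the second copy of $\ell^2(J)$. For $\gamma=(g,i)$ and $\gamma'=(h,j)$, put $\alpha_\gamma=\alpha_gp_i$ and $\beta_{\gamma'}=\beta_hp_j'$. By \eqref{e:weyl},
\begin{equation}\label{e:paths}
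 \alpha_\gamma\beta_{\gamma'}=\zeta^{k(\gamma,\gamma')}\beta_{\gamma'}\alpha_\gamma,\qquad
 k(\gamma,\gamma')=\sum_{e\in\gamma,\ f\in\gamma'}H(e,f).
\end{equation}
Note that $|k|\le n^2$. For a scalar function $\varphi$ on pairs of paths, put
\[
 I(\varphi)=\sum_{\gamma,\gamma'}\mu(\gamma)\mu(\gamma')\varphi(\gamma,\gamma')\,\alpha_\gamma\beta_{\gamma'},\qquad
 I'(\varphi)=\sum_{\gamma,\gamma'}\mu(\gamma)\mu(\gamma')\varphi(\gamma,\gamma')\,\beta_{\gamma'}\alpha_\gamma .
\]
By Lemma~\ref{l:calc},
\begin{equation}\label{e:tail}
 \|Q^nP^n-I'(1)\|_{2n}\le2e^{-n/72}.
\end{equation}

A \emph{fan} is the set of all paths with a given initial vertex, or the set of all paths with a given final vertex. There are $2|J|$ fans, and each has $\mu$-mass at most $1$. Let $\tn\varphi$ be the largest operator norm, over all fans $\mathcal F$ and $\mathcal F'$, of the matrix
\begin{equation}\label{e:fan}
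 \big(\mu(\gamma)^{1/2}\varphi(\gamma,\gamma')\mu(\gamma')^{1/2}\big)_{\gamma\in\mathcal F,\ \gamma'\in\mathcal F'} .
\end{equation}
Clearly $\tn\varphi\le\max|\varphi|$.

\begin{lemma}\label{l:kernel}
$\|I(\varphi)\|_{2n}\le\tn\varphi$ and $\|I'(\varphi)\|_{2n}\le\tn\varphi$.
\end{lemma}

\begin{proof}
Since $\beta_hp_j'=p_{hj}'\beta_h$, we have $I(\varphi)=\sum_{g,h}\mu(g)^{1/2}\alpha_g\,M_{gh}\,\mu(h)^{1/2}\beta_h$, where
\[
 M_{gh}=\sum_{i,j}\mu(g)^{1/2}\,\varphi\big((g,i),(h,h^{-1}j)\big)\,\mu(h)^{1/2}\,p_ip_j' .
\]
The constant matrix $(M_{gh})$ is a direct sum of matrices of the form \eqref{e:fan}, so its norm is at most $\tn\varphi$. The row $(\mu(g)^{1/2}\alpha_g)_g$ is a constant contraction times $\bigoplus_g\alpha_g$, and $\|\bigoplus_g\alpha_g\|_n\le1$. The column $(\mu(h)^{1/2}\beta_h)_h$ is treated likewise, and Lemma~\ref{l:calc} gives the first bound. The second follows by exchanging the two sides.
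\end{proof}

Put $\varphi_0(\gamma,\gamma')=H(e_\gamma,e_{\gamma'})$ and $\varphi_1=\varphi_0k-1$.

\begin{lemma}\label{l:random}
The signs $H$ can be chosen so that $\tn{\varphi_0}+\tn{\varphi_1}=O(n^32^{-n/48})$.
\end{lemma}

\begin{proof}
Choose the signs on $E\times E$ independently and uniformly. Fix $\varphi\in\{\varphi_0,\varphi_1\}$ and two fans, and let $\Xi$ be the fourth power of the Schatten $4$-norm of \eqref{e:fan}. Then $\Xi$ is the sum of the products
\begin{equation}\label{e:four}
 \varphi(\gamma_1,\gamma_1')\,\varphi(\gamma_1,\gamma_2')\,\varphi(\gamma_2,\gamma_1')\,\varphi(\gamma_2,\gamma_2')
\end{equation}
over $\gamma_1,\gamma_2\in\mathcal F$ and $\gamma_1',\gamma_2'\in\mathcal F'$, weighted by the product of the four masses.

Suppose that $\gamma_2$ avoids the middle edge of $\gamma_1$ and that $\gamma_2'$ avoids the middle edge of $\gamma_1'$, in both orientations. Changing the one sign attached to this pair of middle edges negates the first factor of \eqref{e:four} and leaves the other three unchanged. So such a product has expectation zero.

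By the choice of $J$, the paths in a fan branch as they would in the tree. Hence $\gamma_2$ can use the middle edge of $\gamma_1$ only if it follows $\gamma_1$ for at least $n/12$ steps from their common endpoint. Since $\mu$ is constant on spheres, such $\gamma_2$ have mass at most $2^{-n/12}$. As $|\varphi|\le n^2$,
\[
 \mathbb E\,\Xi\le2n^8\,2^{-n/12}.
\]

The random variable $\Xi$ is a nonnegative polynomial of degree at most $8$ in the signs. For such polynomials, hypercontractivity gives $\|\Xi\|_{L^p}\le(p-1)^4\|\Xi\|_{L^2}$ for $p\ge2$ and $\|\Xi\|_{L^2}\le e^8\|\Xi\|_{L^1}$ \cite[Theorems 9.21 and 9.22]{OD}. There are $8|J|^2$ variables $\Xi$. Taking $p=n$, we get
\[
 \mathbb E\max\Xi\le(8|J|^2)^{1/n}\,n^4e^8\cdot2n^82^{-n/12}=O(n^{12}2^{-n/12}).
\]
Choose $H$ for which $\max\Xi$ does not exceed its mean, and take fourth roots.
\end{proof}

Fix such an $H$. We have $\varphi_0(\zeta^k-1)=\mathrm i\delta(1+\varphi_1+\varphi_2)$, where $|\varphi_2|\le\delta k^2/2\le\delta n^4/2$. By \eqref{e:paths},
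\[
 I(\varphi_0)-I'(\varphi_0)=\mathrm i\delta\big(I'(1)+I'(\varphi_1)+I'(\varphi_2)\big).
\]
Lemmas~\ref{l:kernel} and \ref{l:random} now give
\[
 \|I'(1)\|_{2n}\le\frac2\delta\tn{\varphi_0}+\tn{\varphi_1}+\frac{\delta n^4}2=O(n^42^{-n/96}).
\]

Next, $\|P\|_1\le1$, $\|Q\|_1\le1$ and $\|PQ-QP\|_2\le\delta$. The polynomial $R^n$ is an average of products of $n$ factors $P$ and $n$ factors $Q$. Each such product is brought to $Q^nP^n$ by at most $n^2$ exchanges of adjacent factors, so $\|R^n-Q^nP^n\|_{2n}\le n^2\delta$. Together with \eqref{e:tail}, this shows that for large $n$
\[
 \|R^n\|_{2n}\le\rho^n,\qquad\text{where }\rho=2^{-1/100}<0.994 .
\]

By convexity, $\tau^{2n}-\rho^{2n}-2n\rho^{2n-1}(\tau-\rho)$ is nonnegative for real $\tau$. So it equals $|f(\tau)|^2$ for a polynomial $f$ of degree $n$. Therefore
\[
 2n\rho^{2n-1}(\rho-R)=(\rho^{2n}-R^{2n})+f(R)^*f(R)\succeq_{2n}0,
\]
which proves (i). \qed

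\subsection{Proof of Theorem~\ref{t:lower}(ii)}
We use Bernstein's inequality \cite[Theorem 11.1.2]{Boas}: if an entire function of exponential type $\sigma$ is bounded by $1$ on the real line, then its derivative is bounded there by $\sigma$.

\begin{lemma}\label{l:bern}
Let $f$ be a polynomial on $\ZZ_2^{*3}$ of degree at most $M$ that has norm at most $1$ in every unitary representation. Let $U,V_1,V_2,V_3$ be symmetries on a finite-dimensional space with $\|UV_t-V_tU\|\le\delta<2$. Then
\[
 \|(1\otimes U)f(V)-f(V)(1\otimes U)\|\le\tfrac\pi2M\delta .
\]
\end{lemma}

\begin{proof}
Let $V_t'=UV_tU$. The unitary $V_t'V_t$ is within $\delta$ of $1$. So the principal logarithm gives $V_t'V_t=e^{\mathrm iD_t}$ with $D_t$ hermitian and $\|D_t\|\le\pi\delta/2$.

Conjugation by $V_t$ inverts $V_t'V_t$, and hence $V_tD_tV_t=-D_t$. Thus $V_t(\tau)=e^{\mathrm i\tau D_t}V_t$ is a symmetry for real $\tau$, with $V_t(0)=V_t$ and $V_t(1)=V_t'$. The matrix coefficients of $f(V(\tau))$ between unit vectors have exponential type at most $\pi M\delta/2$ and are bounded by $1$ on the real line. By Bernstein's inequality, $\|f(V')-f(V)\|\le\pi M\delta/2$, which is the claim.
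\end{proof}

Suppose $0.999-R=B^*B$, where $B=\sum_uB_uu$ has $W$-degree at most $d=\lfloor n/400\rfloor$ and $\fY$-degree $M$. There are at most $3\cdot2^d$ words $u$. Since $\sum_uB_u^*B_u=0.999$, each $B_u$ has norm at most $1$ in every representation.

Let $U_s=\overline{w_s}$ and $V_t=\overline{w_t'}$ be the entrywise complex conjugates, and extend $U$ to a representation of $W$. Put $\widetilde B=\sum_u(1\otimes U_u)B_u(V)$. Then
\[
 0\preceq\widetilde B^*\widetilde B=\sum_{u,u'}B_u(V)^*(1\otimes U_{u^{-1}u'})B_{u'}(V).
\]
Move $U_{u^{-1}u'}$ to the left, one letter at a time. By Lemma~\ref{l:bern}, this changes the sum by at most $9\pi\,4^d\,d\,M\delta$ in norm. Because $B^*B=0.999-R$, the resulting operator is
\begin{equation}\label{e:model}
 0.999-\frac19\sum_{s,t}R_{st}\otimes\overline{w_sw_t'} .
\end{equation}

For the unit vector $\xi=K^{-1/2}\sum_ie_i\otimes e_i$ we have $\langle(X\otimes\overline Y)\xi,\xi\rangle=K^{-1}\tr(XY^*)$. Since $\|R_{st}-w_sw_t'\|\le\delta/2$, the real part of the expectation of \eqref{e:model} in $\xi$ is at most $-0.001+\delta/2$. Hence
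\[
 9\pi\,4^d\,d\,M\delta\ge0.001-\delta/2 .
\]
Now $4^d\le2^{n/200}$, $\delta\le2\pi\,2^{-n/96}$ and $\frac1{96}>\frac1{100}$. So $M\ge2^{n/200}$ for large $n$. \qed

\subsection{The dependence on \texorpdfstring{$m$ and $\eps$}{m and epsilon}}

\begin{example}\label{ex:eps}
Let $\sW=\langle x\rangle_1$, $w=x$ and $\fY=\ZZ^2$ with its standard generators. Polynomials are then ordinary trigonometric polynomials in $(z,e^{\mathrm i\phi},e^{\mathrm i\psi})$, where $|z|=1$. Put
\[
 a=\begin{pmatrix}\sin m\phi\\ \sin m\psi\end{pmatrix},\qquad
 b=\begin{pmatrix}-\sin m\psi\\ \sin m\phi\end{pmatrix},\qquad
 C=\begin{pmatrix}a&zI_2&z^2b\end{pmatrix}.
\]
Since $a^*b=0$, the $4\times4$ polynomial $A=C^*C$ has degree one in $z$. Also $\nu(A)=2$, and one may take $N=6$. We claim that if $0<\eps\le\frac18$ and $A+\eps=B^*B$ with $B$ analytic of bidegree at most $(x,M')$, then
\[
 M'\ge\frac m{18\sqrt\eps}.
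\]

Let $B_0+zB_1$ be the two middle columns of $B$. The vectors $(z,-a,0)$ and $(0,zb,-1)$ lie in the kernel of $C$, so $B$ multiplies their lengths by $\sqrt\eps$. The constant coefficient in $z$ of the first image is $-B_0a$. The coefficient of $z^2$ in the second image is $B_1b$. Averaging over $z$ gives
\[
 \|B_0a\|^2\le\eps(1+\|a\|^2),\qquad\|B_1b\|^2\le\eps(1+\|b\|^2).
\]
Also $B_0^*B_0+B_1^*B_1=(1+\eps)I_2$. So the upper left entry $f$ of $B_0^*B_0$ is a trigonometric polynomial in $(\phi,\psi)$ of degree at most $2M'$, with $|f-1|\le1$.

Let $\phi_0=m^{-1}\arcsin\sqrt{8\eps}$. The first inequality gives $f(\phi_0,0)\le\frac14$, and the second gives $f(0,\phi_0)\ge\frac34$. Along the line through these two points, Bernstein's inequality yields
\[
 \tfrac12\le2M'\phi_0\le\pi M'\sqrt{8\eps}/m,
\]
and the claim follows.

Thus the factor $m\,\eps^{-1/2}$ in \eqref{e:main} is optimal. Letting $\eps\to0$ shows also that $A$, although it is a square, has no polynomial factor of optimal $\sW$-degree. \qed
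\end{example}

\end{document}
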